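# Decentralized Optimization in Arbitrarily Varying Directed Networks with Short Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study stochastic optimization over directed broadcast networks whose nodes do not know their out-degrees. Ortega and Jafarkhani proved a linear speedup with one vector per message, provided that all mixing matrices share a left eigenvector, which the nodes learn during a warm-up. We remove both requirements. Links and delays may change adversarially, as long as information can cross the network in $\Delta$ rounds. For convex costs, we eliminate their $\epsilon^{-3/2}$ term and obtain an accelerated rate. In high dimension and for small $\epsilon$, we determine the optimal number of rounds with $b$-bit messages up to logarithmic factors. Short messages add about $\Delta N/b$ rounds in total on $N$ nodes, although the network may change in every round. For non-convex costs, we obtain a linear speedup with higher-order terms that do not grow with $N$.

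**Index Terms.** Decentralized optimization, directed networks, networks with delays, variance reduction, communication complexity.

## I. Introduction

Sensors and other wireless devices often have to fit a common model without knowing who hears their broadcasts. Each of $N\ge2$ nodes has a cost $f_n(x)=\mathbb E_{\xi_n}[F_n(x,\xi_n)]$ on $\mathbb R^d$, and together they minimize

$$f(x)=\frac1N\sum_{n=1}^N f_n(x).$$

A node that does not know its out-degree cannot tell how many times its contribution is counted. The usual remedy attaches $N$ bookkeeping numbers to every message, which is expensive in large networks.

### A. Previous work

The DT-GO algorithm of Ortega and Jafarkhani [1] confines this bookkeeping to a warm-up. Building on [2], they show that it reaches accuracy $\epsilon$ on convex problems in

$$\mathcal O\left(\frac{\bar\sigma^2}{N\epsilon^2}+\frac{\beta\sqrt L(\bar\zeta\tau+\bar\sigma\sqrt{p\tau})}{p\,\epsilon^{3/2}}+\frac{\beta L\tau}{p\,\epsilon}\right)R^2\tag{1}$$

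further rounds, and they give a similar non-convex bound. Here $L$ is the smoothness constant, $R$ is the initial distance to a minimizer, and $\bar\sigma$ and $\bar\zeta$ measure noise and heterogeneity. The ratio $\tau/p$ is a mixing time, and $\beta$ measures imbalance. The analysis needs a left eigenvector common to all mixing matrices, which link failures and varying delays generally destroy.

Push-Sum methods [3] tolerate changing graphs but use out-degrees. The methods of [4]–[6] avoid out-degrees on fixed graphs, and [6] is nearly optimal there for non-convex costs. For changing graphs without out-degrees, the best result we know is PULM-DGD [7], which has rate $\mathcal O(\log K/K)$ after $K$ rounds on non-convex costs with exact gradients. Accelerated stochastic rates are known for fixed undirected graphs [8] and for networks with designated spanning trees [9]. Table I compares the methods that avoid out-degrees.

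**Table I. Methods that do not use out-degrees.**

| Work | Network | Extra numbers per message | Stochastic gradients |
|---|---|---|---|
| [4], [5] | fixed | $N$ | no |
| [6] | fixed | $N$ | yes |
| [1] | common eigenvector | $N$ in the warm-up, then $0$ | yes |
| [7] | time-varying | $N$ | no |
| This work, basic version | adversarial links and delays | $2$, no warm-up | yes |

We borrow several ideas.

- Sampling by random priorities is used in [10], and coded packets with coefficient headers are used in [11].
- Our convex method combines the momentum of Katyusha [12], estimated anchor gradients [13], and a second proximal term as in gradient sliding [14].
- Our non-convex method uses recursive gradient estimates [15] in a nested or tree arrangement [16], [17]. Variance reduction across sampled clients appears in [18], where only the sampled clients compute.
- The communication part of our lower bound adapts the argument of Kuhn and Oshman [19] for counting in directed networks.

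### B. Contributions

Write $\kappa=LR^2/\epsilon$. The upper bounds below hold on every network with flooding time $\Delta$, and they count all rounds.

- With one vector and two scalars per message, convex problems need $\mathcal O\big(\frac{\bar\sigma^2R^2}{N\epsilon^2}+\frac\kappa N+\Delta\sqrt{N\kappa}+\Delta N\log\kappa\big)$ rounds. This bound contains neither $\bar\zeta$ nor $\beta$.
- Let messages have $b$ bits, with $b$ at least $d$ times a polylogarithmic factor. For large $d$ and $\epsilon\le\bar\zeta R/\sqrt N$, the optimal number of rounds is
$$\widetilde\Theta\left(\frac{\bar\sigma^2R^2}{N\epsilon^2}+\frac{LR^2}{N\epsilon}+\Delta\sqrt{\frac{LR^2}{\epsilon}}+\frac{\Delta N}{b}\right).\tag{2}$$
The last term is added to the accelerated term and does not multiply it.
- For non-convex costs, we obtain a bound of the form given in [1], with $\Delta$ in place of the mixing constants, plus a start-up term. With exact gradients, $\mathcal O(\Delta\sqrt N\,LF_0/\epsilon+\Delta N)$ rounds suffice, where $F_0=f(0)-\inf f$. This removes both the logarithm and the $N$ extra numbers of [7].

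These guarantees are for new algorithms, which spend several rounds on each update. We do not claim them for DT-GO.

### C. Organization

Section II presents the model and the algorithms. Section III analyzes the averaging step, and Section IV states the convergence theorems. Section V gives the lower bound, and Section VI concludes. The longer proofs are in the appendices.

### D. Notation

Subscripts index nodes, and bracketed superscripts index iterations. We write $\operatorname{avg}_n$ for $\frac1N\sum_n$ and $\|\cdot\|$ for the Euclidean norm. All nodes start at $0$, and $\mathcal B$ is the ball of radius $R$ around $0$. The symbols $\mathcal O$ and $\Omega$ hide absolute constants, and a tilde also hides logarithms.

## II. Proposed algorithms

### A. Problem setup

Time proceeds in synchronous rounds. In each round, a node may draw one independent sample, evaluate its gradient at no more than two points, and broadcast one message. Stochastic gradients are unbiased. Our non-convex method uses only one evaluation per sample.

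**Assumption 1 (Flooding time).** For every window of $\Delta$ consecutive rounds and all distinct nodes $n,n'$, the window contains a chain of successful transmissions from $n$ to $n'$, each sent after the previous one arrives.

Subject to this, an adversary who sees all messages may choose the links, losses and delays. Nodes know $\Delta$, $N$ and the problem constants used to set parameters. They need no identifiers or acknowledgments.

### B. Decentralized averaging

Our algorithms communicate only through the following operation.

**Definition 1 (Poll).** Fix a resolution $\lambda\ge0$. A poll of size $S$ with inputs $a_1,\dots,a_N\in\mathbb R^d$ returns the same random vector $\hat a=\operatorname{Poll}_S(a_n)$ to every node. Conditionally on the past and the inputs,

$$\mathbb E\,\hat a=\operatorname{avg}_n a_n,\qquad \mathbb E\|\hat a-\operatorname{avg}_n a_n\|^2\le\frac{\operatorname{avg}_n\|a_n\|^2+\lambda^2}{S}.\tag{3}$$

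For integers $1\le m\le N$ and $H\ge1$, polls have *cost* $(m,H)$ if a poll of size $S$ takes at most $H\lceil\min\{S,N\}/m\rceil$ rounds.

In the *basic poll*, each node draws a uniform ticket from $[0,1]$. The network then runs $\min\{S,N\}$ *floods* of $\Delta$ rounds each. In a flood, every node not yet selected offers its ticket and input, and all nodes keep rebroadcasting the offer with the smallest ticket they have seen. The owner of that ticket is selected. The output is the mean of the selected inputs.

### C. Algorithm design

Polling all nodes at every iteration would multiply the running time by $N$. We therefore make large polls rarely. In between, we poll *changes* in the local gradients, which smoothness keeps small. All nodes see the same poll results, so they hold identical iterates. The parameters are set in Section IV.

**Algorithm 1 (Convex costs).** Start with $x=0$ and $\theta=LR^2/2$. While $\theta>\epsilon$, run the following phase, where $A=rT$. Then output $x$.

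1. Set $x^{[0]}=\tilde x=x$, $z^{[0]}=\tilde z=0$ and $k=0$.
2. Run $9r$ stages, each consisting of three steps.
   - Node $n$ averages $B$ fresh stochastic gradients at $\tilde x$ to get $g_n$. Set $\hat g=\operatorname{Poll}_{S_\star}(g_n)$.
   - Repeat $T$ times: increase $k$ by one, draw fresh samples $\xi_n$, and set
$$\begin{aligned}
y^{[k]}&=\frac{(A+k-1)x^{[k-1]}+r\tilde x+z^{[k-1]}}{A+k+r},\\
v^{[k]}&=\hat g+\operatorname{Poll}_m\big(\nabla F_n(y^{[k]},\xi_n)-\nabla F_n(\tilde x,\xi_n)\big),\\
z^{[k]}&=\arg\min_{z\in\mathcal B}\Big\{\langle v^{[k]},z\rangle+\frac c2\|z-z^{[k-1]}\|^2+\frac c{2T}\|z-\tilde z\|^2\Big\},\\
x^{[k]}&=y^{[k]}+\frac{z^{[k]}-z^{[k-1]}}{A+k+r}.
\end{aligned}$$
   - Replace $\tilde x$ and $\tilde z$ by the means of the $x^{[k]}$ and the $z^{[k]}$ of this stage.
3. Set $x=x^{[9A]}$ and halve $\theta$.

In the non-convex setting of [1], only the expected costs $f_n$ are smooth, so noise does not cancel in gradient differences. We handle this by arranging the iterations in a tree and using larger batches near its root.

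Fix $q=2^J$. The *level* $j(t)$ of iteration $t\ge0$ is the largest $j\le J$ such that $2^j$ divides $t$. If $j(t)<J$, the *parent* of $t$ is $t'=t-2^{j(t)}$.

**Algorithm 2 (Non-convex costs).** Start with $x^{[0]}=0$. For $t=0,\dots,T-1$, with $j=j(t)$:

1. Node $n$ averages $B_j$ fresh stochastic gradients at $x^{[t]}$ to get $g_n^{[t]}$.
2. If $j=J$, set $v^{[t]}=\operatorname{Poll}_{S_J}(g_n^{[t]})$. Otherwise, set $v^{[t]}=v^{[t']}+\operatorname{Poll}_{S_j}(g_n^{[t]}-g_n^{[t']})$.
3. Set $x^{[t+1]}=x^{[t]}-v^{[t]}/(2L)$.

### D. Incorporating delays

Every message carries the number of its flood, and messages from earlier floods are discarded. Individual delays may thus be unbounded, and messages may be duplicated or reordered.

## III. Averaging analysis

### A. Case with one vector per message

**Proposition III.1.** *Under Assumption 1, the basic poll satisfies (3) with $\lambda=0$ and has cost $(1,\Delta)$. It is exact if $S\ge N$. Each message contains one vector, one ticket and one counter.*

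*Proof.* The smallest offered ticket is forwarded along every chain of transmissions, so it reaches all nodes within the flood. The selected nodes are therefore those with the $\min\{S,N\}$ smallest tickets, whatever the adversary does. They form a uniform sample without replacement, which gives (3). ∎

### B. Case with longer messages

Longer messages let us process $m$ selected nodes at once. With $m=N$, the next tool would again put $N$ extra numbers in every message. Section IV shows that much smaller groups suffice.

**Proposition III.2.** *Under Assumption 1, for $\lambda>0$ and $1\le m\le N$, there is a poll that can be implemented with cost $(m,\mathcal O(\Delta w))$, using messages of $\mathcal O((d+m)\log 2m)$ words of $w$ bits and a counter. The implementation is correct provided that the tickets differ in their first $w$ bits and*

$$m\big(1+\sqrt{dS}\max_n\|a_n\|/\lambda\big)<2^{w-1}.\tag{4}$$

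*Proof.* Round each input without bias to the grid of spacing $h=\lambda/\sqrt{dS}$. The output is the mean of the rounded inputs with the $\min\{S,N\}$ smallest tickets. Rounding adds variance at most $dh^2=\lambda^2/S$, so (3) holds.

One flood of the $m$ smallest unused tickets identifies and numbers the next group. The last group may be smaller. Let $\alpha_1,\dots,\alpha_m\in\mathbb Z^d$ be the group's rounded inputs divided by $h$. By (4), it suffices to find their sum modulo $2^w$, and all arithmetic below is modulo $2^w$.

All nodes maintain $y$ and $c_1,\dots,c_m$ with $y+\sum_ic_i\alpha_i=\sum_i\alpha_i$. Initially, $y=0$ and $c_i=1$. A *packet* is a pair $(u,\sum_iu_ic_i\alpha_i)$, and it *covers* $i$ if $u_i$ is odd. Sums of packets are packets. If some packet in a list covers $i$, the sum of a uniformly random sublist covers $i$ with probability $1/2$. Hence, for any weights on the covered indices, some such sum covers at least half of the weight. Choosing sums greedily reduces any list to $\lfloor\log_2m\rfloor+1$ packets that cover the same indices.

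Give index $i$ weight $2^w/\gcd(c_i,2^w)$ if $c_i\ne0$, and weight $0$ otherwise. A pass consists of two floods.

1. Member $i$ creates the packet whose $u$ is the $i$th unit vector. In each round, every node merges the lists it has received with its own, reduces the result, and broadcasts it. At the end, every list covers all indices.
2. Each node offers a packet that covers at least half of the weight. The lexicographically smallest offer is flooded.

All nodes add the winning packet's second component to $y$ and replace $c_i$ by $(1-u_i)c_i$. This preserves the invariant. Each covered index loses at least half of its weight, and no weight grows. The total weight, initially $m2^w$, is thus multiplied by at most $3/4$ in each pass. After $\mathcal O(w)$ passes all $c_i$ vanish, and $y$ is the sum. ∎

### C. Comparison with the mixing assumption

The analysis in [1] assumes $W^{[k]}W^\infty=W^\infty W^{[k]}=W^\infty=\mathbf 1\pi^\top$. It also assumes that each product $\Pi$ of $\tau$ consecutive mixing matrices satisfies $\mathbb E\|\Pi-W^\infty\|_2^2\le1-p$. Let $\pi_{\min}$ be the smallest entry of $\pi$ over non-virtual nodes.

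**Proposition III.3.** *For deterministic matrices, these conditions imply Assumption 1 with $\Delta=\mathcal O(\frac\tau p\log\frac1{\pi_{\min}})$. For random matrices that contract conditionally on the past, a flood of $s\tau$ rounds fails with probability at most $(1-p)^s/\pi_{\min}^2$.*

*Proof.* We have $\Pi_s\cdots\Pi_1-W^\infty=(\Pi_s-W^\infty)\cdots(\Pi_1-W^\infty)$, whose expected squared norm is at most $(1-p)^s$. When the norm is below $\pi_{\min}$, every entry of $\Pi_s\cdots\Pi_1$ between non-virtual nodes is non-zero, so the required chains exist. The random case follows from Markov's inequality. ∎

A union bound over floods therefore extends our results to such random networks, with high probability and with an additional logarithm in $\Delta$.

The flooding time can be far smaller than $\beta\tau/p$. Let each node $n$ hear itself, Node $1$ and, if it exists, Node $n+1$, with equal weights. Then $\Delta\le N$, whereas $\pi_{n+1}=\pi_n/2$ for $2\le n\le N-2$. The definition of $\beta$ in [1] gives $\beta\ge W_{NN}/(N\pi_N)-1/N=2^{\Omega(N)}$.

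## IV. Time-varying analysis

### A. Convex case

**Assumption 2a.** Each $F_n(\cdot,\xi_n)$ is convex and $L$-smooth.

**Assumption 3a.** The function $f$ has a minimizer $x^\star\in\mathcal B$, with

$$\operatorname{avg}_n\|\nabla f_n(x^\star)\|^2\le\bar\zeta^2,\qquad\operatorname{avg}_n\mathbb E\|\nabla F_n(x^\star,\xi_n)-\nabla f_n(x^\star)\|^2\le\bar\sigma^2.$$

As in [1], noise and heterogeneity are bounded only at $x^\star$. That paper states convexity for $f$, while the lemmas it takes from [2] use convex local costs. We require convex sampled costs explicitly.

Let $\lambda\le\epsilon/(3R)$, and define

$$S_\star=\Big\lceil1+\frac{18(\bar\zeta^2+\bar\sigma^2)R^2}{\epsilon^2}+180\kappa\Big\rceil,\qquad N_\epsilon=\min\{N,S_\star\},\qquad T=\Big\lceil\frac{N_\epsilon}m\Big\rceil.$$

In the phase with parameter $\theta$, use

$$r=\Big\lceil\frac2T\sqrt{\Big(1+\frac Tm\Big)\frac{LR^2}\theta}\Big\rceil,\qquad c=\frac{A\theta}{R^2},\qquad B=\Big\lceil\frac{9R^2(2\bar\sigma^2+20L\theta)}{Nr\theta^2}\Big\rceil.$$

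**Theorem IV.1.** *Suppose that Assumptions 2a and 3a hold, $\kappa\ge4$, and polls have cost $(m,H)$. Algorithm 1 gives every node a point $x$ with $\mathbb Ef(x)-f(x^\star)\le\epsilon$ after*

$$\mathcal O\left(\frac{\bar\sigma^2R^2}{N\epsilon^2}+\frac\kappa N+H\Big(1+\frac{\sqrt{N_\epsilon}}m\Big)\sqrt\kappa+\frac{HN_\epsilon\log\kappa}m\right)$$

*rounds. Under Assumption 1, this holds in particular with $m=1$ and $H=\Delta$.*

Since $\sqrt{N\kappa}\le N+\kappa$, the basic version is bounded by the first and last terms of (1), with $\Delta$ replacing $\beta\tau/p$, plus $\Delta N\log\kappa$. This last cost takes the place of the warm-up, which (1) does not count. In any dimension, groups of $m=\lceil\sqrt N\rceil$ nodes remove $N$ from the accelerated term.

**Corollary IV.2.** *Let $\ell=\log\big(dN(\kappa+(\bar\zeta+\bar\sigma)R/\epsilon)\big)$. There is an absolute constant $C$ with the following property. Under Assumptions 1, 2a and 3a, if $d\ge\sqrt\kappa\ge2$ and $b\ge Cd\ell^2$, expected accuracy $\epsilon$ is attainable with $b$-bit messages in*

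$$\mathcal O\left(\frac{\bar\sigma^2R^2}{N\epsilon^2}+\frac\kappa N+\ell^4\Delta\Big[\sqrt\kappa+\frac1b\min\Big\{N,\frac{(\bar\zeta^2+\bar\sigma^2)R^2}{\epsilon^2}\Big\}\Big]\right)$$

*rounds.*

Both results are proved in Appendix B.

### B. Non-convex case

We use the same conditions on the costs as [1].

**Assumption 2b.** Each $f_n$ is $L$-smooth, and $F_0=f(0)-\inf f$ is finite.

**Assumption 3b.** For all $x$,

$$\operatorname{avg}_n\|\nabla f_n(x)\|^2\le\hat\zeta^2+P\|\nabla f(x)\|^2,$$
$$\operatorname{avg}_n\mathbb E\|\nabla F_n(x,\xi_n)-\nabla f_n(x)\|^2\le\hat\sigma^2+M\operatorname{avg}_n\|\nabla f_n(x)\|^2.$$

Define

$$\rho=1+P+\frac{\hat\zeta^2}\epsilon,\qquad\nu=MP+\frac{\hat\sigma^2+M\hat\zeta^2}\epsilon,\qquad Q=\sqrt{\min\{N,\rho\}}.$$

Let $T_0=\lceil8LF_0/\epsilon\rceil$. Take $q$ to be the least power of two with $q\ge\min\{Q,T_0\}$, and $T$ to be the least multiple of $q$ with $T\ge T_0$. Let $\lambda^2\le\epsilon$, $S=1+\sqrt{\nu m/H}$ and $B=1+32\nu/N+352\nu/S$. Finally, set

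$$B_j=\lceil2^{j/2}B\rceil,\qquad S_j=\big\lceil2^{j/2}S+80\sqrt q\,2^{3j/2}+80\rho\,\mathbf 1\{j=J\}\big\rceil.$$

**Theorem IV.3.** *Suppose that Assumptions 2b and 3b hold, $\epsilon\le LF_0$, and polls have cost $(m,H)$. Algorithm 2 achieves $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x^{[t]})\|^2\le\epsilon$ after*

$$\mathcal O\left(\frac{LF_0}\epsilon\Big(\frac\nu N+\sqrt{\frac{H\nu}m}+H+\frac{HQ}m\Big)+\frac{HQ^2}m\right)$$

*rounds.*

The proof is in Appendix C. With basic polls and $M=0$, the bound is at most

$$\mathcal O\left(\frac{\hat\sigma^2}{N\epsilon^2}+\frac{\Delta\hat\zeta+\sqrt\Delta\,\hat\sigma}{\epsilon^{3/2}}+\frac{\Delta\sqrt{1+P}}\epsilon\right)LF_0+\mathcal O(\Delta\rho).$$

Thus the full linear speedup survives even though each flood delivers the vector of a single node. Using $Q\le\sqrt N$ instead gives the exact-gradient bound in Section I-B.

For $M>0$, our leading term contains $M\hat\zeta^2$, which is absent from the statement in [1]. It cannot be dropped. Take identical costs with noise variance $M\hat\zeta^2$, and add a new coordinate $y$ with cost $\hat\zeta y$ on half of the nodes and $-\hat\zeta y$ on the rest. Assumption 3b then holds with $\hat\sigma=0$ and $P=1$. Yet in high dimension, such problems require $\Omega(M\hat\zeta^2LF_0/\epsilon^2)$ stochastic gradients [20].

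## V. Lower bound

Consider any randomized algorithm in the model of Section II-A whose messages have $b$ bits and whose queries and outputs lie in $\mathcal B$. Nodes access their costs only through gradient evaluations. Other local computation is unrestricted.

**Theorem V.1.** *There is an absolute constant $C$ with the following property. Let $\Delta\ge2$, $\kappa\ge C$ and $d\ge C\kappa^{3/2}\log(N\Delta\kappa)$. Suppose that, after $K$ rounds, every node has expected error at most $\epsilon$ on all instances satisfying Assumptions 1, 2a and 3a. Then*

$$K=\Omega\left(\frac{\bar\sigma^2R^2}{N\epsilon^2}+\frac\kappa N+\Delta\sqrt\kappa+\frac\Delta b\min\Big\{N,\frac{\bar\zeta^2R^2}{\epsilon^2}\Big\}\right).$$

The proof is in Appendix D. The bound matches Corollary IV.2 up to a factor $\ell^4$ whenever $\epsilon\le\bar\zeta R/\sqrt N$ or $\bar\sigma=\mathcal O(\bar\zeta)$. This establishes (2).

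## VI. Conclusions

A bound on the flooding time is the only network condition needed for a linear speedup with one vector and two scalars per message. For high-dimensional convex problems, short messages increase the number of rounds by an additive term, which we determined up to logarithms. We have not shown that the convex bound is optimal in low dimension, nor that the non-convex $\epsilon^{-3/2}$ terms are necessary.

## Appendix A. Lemmas and remarks

In the convex case, write $e(x)=f(x)-f(x^\star)$ and $D(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$. Applying the standard inequality for smooth convex functions to each $F_n(\cdot,\xi_n)$ and averaging gives

$$\operatorname{avg}_n\mathbb E\|\nabla F_n(x,\xi_n)-\nabla F_n(y,\xi_n)\|^2\le2LD(x,y).\tag{5}$$

Taking $y=x^\star$ yields

$$\begin{aligned}\operatorname{avg}_n\mathbb E\|\nabla F_n(x,\xi_n)-\nabla f_n(x)\|^2&\le2\bar\sigma^2+4Le(x),\\ \operatorname{avg}_n\mathbb E\|\nabla F_n(x,\xi_n)\|^2&\le2\bar\zeta^2+2\bar\sigma^2+4Le(x).\end{aligned}\tag{6}$$

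**Lemma A.1 (Stage recursion for the convex case).** *Between stages of Algorithm 1, define*

$$\Phi=(A+k)e(x^{[k]})+Ae(\tilde x)+\frac c2\|z^{[k]}-x^\star\|^2+\frac c2\|\tilde z-x^\star\|^2.$$

*A stage with anchor error $\omega=\hat g-\nabla f(\tilde x)$ increases $\mathbb E\Phi$ by at most $\frac{T^2}{2c}\mathbb E\|\omega\|^2+\frac{T\lambda^2}c$.*

*Proof.* The parameters satisfy $cA\ge4L(1+T/m)$. Hence $c\ge4L/A$ and $cr\ge4L/m$.

Fix a step $k$. Abbreviate $y=y^{[k]}$, $z=z^{[k]}$ and $z^-=z^{[k-1]}$, and write $v^{[k]}=\nabla f(y)+\omega+\delta$. Conditionally on the past, $\delta$ has mean zero. By (3), (5) and independence across nodes, its conditional variance is at most

$$\frac{2LD(\tilde x,y)+\lambda^2}m+\frac{2LD(\tilde x,y)}N\le crD(\tilde x,y)+\lambda^2.\tag{7}$$

The point $x^{[k]}$ is the weighted mean of $x^{[k-1]}$, $\tilde x$ and $z$, with weights $A+k-1$, $r$ and $1$. Smoothness at $y$, followed by convexity, gives

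$$\begin{aligned}(A+k+r)e(x^{[k]})\le{}&(A+k-1)e(x^{[k-1]})+re(\tilde x)-rD(\tilde x,y)\\&+\langle\nabla f(y),z-x^\star\rangle+\frac c4\|z-z^-\|^2.\end{aligned}$$

The optimality condition for $z$ gives

$$\begin{aligned}\langle v^{[k]},z-x^\star\rangle\le{}&\frac c2\big(\|z^--x^\star\|^2-\|z-x^\star\|^2-\|z-z^-\|^2\big)\\&+\frac c{2T}\big(\|\tilde z-x^\star\|^2-\|z-x^\star\|^2-\|z-\tilde z\|^2\big).\end{aligned}$$

Both $\langle\delta,z^--x^\star\rangle$ and $\langle\omega,\tilde z-x^\star\rangle$ have mean zero, the latter because $\tilde z$ is fixed before the stage begins. Young's inequality gives

$$-\langle\delta,z-z^-\rangle\le\frac{\|\delta\|^2}c+\frac c4\|z-z^-\|^2,\qquad-\langle\omega,z-\tilde z\rangle\le\frac{T\|\omega\|^2}{2c}+\frac c{2T}\|z-\tilde z\|^2.$$

We combine these inequalities and use (7) to cancel $rD(\tilde x,y)$:

$$\begin{aligned}&\mathbb E\Big[(A+k)e(x^{[k]})+re(x^{[k]})+\Big(\frac c2+\frac c{2T}\Big)\|z-x^\star\|^2\Big]\\&\quad\le\mathbb E\Big[(A+k-1)e(x^{[k-1]})+re(\tilde x)+\frac c2\|z^--x^\star\|^2+\frac c{2T}\|\tilde z-x^\star\|^2+\frac{T\|\omega\|^2}{2c}\Big]+\frac{\lambda^2}c.\end{aligned}$$

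Sum over the $T$ steps of the stage. Jensen's inequality for the new $\tilde x$ and $\tilde z$, together with $A=rT$, gives the claim. ∎

For Algorithm 2, define the following sums over $0\le t<T$:

$$\mathsf G=\sum_t\mathbb E\|\nabla f(x^{[t]})\|^2,\qquad\mathsf V=\sum_t\mathbb E\|v^{[t]}\|^2,\qquad\mathsf E=\sum_t\mathbb E\|v^{[t]}-\nabla f(x^{[t]})\|^2.$$

They are finite by induction on $t$. Put $Z=T\epsilon+\mathsf G$.

**Lemma A.2 (Estimation error for the non-convex case).** *We have $\mathsf E\le Z/4+\mathsf V/2$.*

*Proof.* Let $Z_t=\epsilon+\mathbb E\|\nabla f(x^{[t]})\|^2$ and $\psi_t=\mathbb E\operatorname{avg}_n\|g_n^{[t]}-\nabla f_n(x^{[t]})\|^2$. Assumption 3b gives

$$\mathbb E\operatorname{avg}_n\|\nabla f_n(x^{[t]})\|^2\le\rho Z_t,\qquad2^{j(t)/2}\psi_t\le\nu Z_t/B.\tag{8}$$

Let $\delta_s$ be the error of the poll at iteration $s$. The gradient differences telescope, so $v^{[t]}-\operatorname{avg}_ng_n^{[t]}$ is the sum of $\delta_s$ over $t$ and its ancestors. These errors are martingale differences and hence orthogonal. Each $\delta_s$ appears exactly when $s\le t<s+2^{j(s)}$. Since the nodes sample independently,

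$$\mathsf E\le\frac{2\nu Z}{NB}+2\sum_s2^{j(s)}\mathbb E\|\delta_s\|^2.\tag{9}$$

Suppose that $s$ has level $j<J$ and parent $s'$. Then $L^2\|x^{[s]}-x^{[s']}\|^2\le\frac{2^j}4\sum_{t=s'}^{s-1}\|v^{[t]}\|^2$, and (3) gives

$$2^j\mathbb E\|\delta_s\|^2\le\frac{2^j(3\psi_s+3\psi_{s'}+\lambda^2)}{S_j}+\frac{3\cdot4^j}{4S_j}\sum_{t=s'}^{s-1}\mathbb E\|v^{[t]}\|^2.$$

Suppose instead that $s$ has level $J$. For each $t\in[s,s+q)$,

$$\mathbb E\operatorname{avg}_n\|g_n^{[s]}\|^2\le3\psi_s+3L^2\mathbb E\|x^{[s]}-x^{[t]}\|^2+3\rho Z_t.$$

Summing over these $t$ gives

$$q\,\mathbb E\|\delta_s\|^2\le\frac{q(3\psi_s+\lambda^2)}{S_J}+\sum_{t=s}^{s+q-1}\Big(\frac{3q^2}{4S_J}\mathbb E\|v^{[t]}\|^2+\frac{3\rho}{S_J}Z_t\Big).$$

We now sum over $s$, using $\sum_{i\le j}2^{i/2}\le3.5\cdot2^{j/2}$. There are four contributions.

- *Noise.* Iteration $t$ has one child at each lower level. The coefficient of $\psi_t$ is therefore $3\sum_{j\le j(t)}2^j/S_j\le11\cdot2^{j(t)/2}/S$. By (8), the total is at most $11\nu Z/(SB)\le Z/32$.
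- *Movement.* The summation intervals at any one level are disjoint. The total is at most $\frac34\mathsf V\sum_j4^j/S_j\le3\mathsf V/80$.
- *Heterogeneity.* Since $S_J\ge80\rho$, the total is at most $3Z/80$.
- *Resolution.* At most $T2^{-j}$ iterations have level $j$. The total is at most $T\lambda^2\sum_j1/S_j\le2Z/80$.

Since also $\nu/(NB)\le1/32$, inequality (9) gives $\mathsf E\le Z/4+6\mathsf V/80$. ∎

## Appendix B. Proof of Theorem IV.1 and Corollary IV.2

*Accuracy.* All iterates lie in $\mathcal B$, and $e(0)\le LR^2/2$. Suppose that a phase starts with $\mathbb Ee(x)\le\theta$. Then initially $\mathbb E\Phi\le2A\theta+cR^2=3A\theta$.

We show by induction that each stage adds at most $2T\theta/9$ to $\mathbb E\Phi$. There are $9r$ stages, so the induction hypothesis gives $\mathbb E\Phi\le5A\theta$, and hence $\mathbb Ee(\tilde x)\le5\theta$. By (3), (6) and the choices of $B$ and $S_\star$,

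$$\mathbb E\|\omega\|^2\le\frac{2\bar\sigma^2+20L\theta}{NB}+\frac{2\bar\zeta^2+2\bar\sigma^2+20L\theta+\lambda^2}{S_\star}\le\frac{2r\theta^2}{9R^2}.$$

Each of the two terms in Lemma A.1 is then at most $T\theta/9$, which completes the induction. At the end of the phase, $10A\,\mathbb Ee(x^{[9A]})\le5A\theta$. Thus every phase halves the error bound.

*Number of rounds.* A stage takes at most $B+HT+T(1+H)$ rounds. A phase therefore takes

$$\mathcal O\Big(\frac{\bar\sigma^2R^2}{N\theta^2}+\frac{LR^2}{N\theta}+HA\Big)$$

rounds, where $A\le T+2\sqrt{(1+T/m)LR^2/\theta}$ and $T\le1+N_\epsilon/m$. There are $\mathcal O(\log\kappa)$ phases, with geometrically decreasing $\theta>\epsilon$. Summing over them proves the theorem. ∎

*Finite messages.* Run Algorithm 1 with target $\epsilon/2$ and the poll of Proposition III.2. The number of polls is polynomial in $N$ and $\kappa$. By (5) and (6), the inputs to each poll satisfy $\mathbb E\sum_n\|a_n\|^2=\mathcal O(N(\bar\zeta^2+\bar\sigma^2+L^2R^2))$.

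By Markov's inequality and a union bound, some $w=\mathcal O(\ell)$ makes the probability of any ticket tie or violation of (4) at most $1/(4\kappa)$. On that event, nodes continue the schedule with whatever values they hold. Their iterates stay in $\mathcal B$, where $e\le2LR^2$, so the expected error grows by at most $\epsilon/2$.

Take $m=\min\{N,\lfloor b/(C\ell^2)\rfloor\}$. Messages have $\mathcal O((d+m)\ell^2)$ bits, which is at most $b$ for large $C$. Also, $H=\mathcal O(\Delta\ell)$. If $m=N$, the corollary follows directly from the theorem. Otherwise $m\ge d\ge\sqrt\kappa$, and

$$\frac{\sqrt{N_\epsilon\kappa}+N_\epsilon}m=\mathcal O\Big(\frac{N_\epsilon+\kappa}m\Big)=\mathcal O\Big(\sqrt\kappa+\frac{\ell^2}b\min\Big\{N,\frac{(\bar\zeta^2+\bar\sigma^2)R^2}{\epsilon^2}\Big\}\Big).$$

Substituting this into the theorem proves the corollary. ∎

## Appendix C. Proof of Theorem IV.3

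Smoothness and the step size $1/(2L)$ give

$$f(x^{[t+1]})\le f(x^{[t]})-\frac1{4L}\Big(\|\nabla f(x^{[t]})\|^2+\frac12\|v^{[t]}\|^2-\|v^{[t]}-\nabla f(x^{[t]})\|^2\Big).$$

Summing yields $\mathsf G+\mathsf V/2\le4LF_0+\mathsf E$. By Lemma A.2, $\frac34\mathsf G\le4LF_0+\frac14T\epsilon$. Since $T\ge8LF_0/\epsilon$, we obtain $\mathsf G\le T\epsilon$.

At most $T2^{-j}$ iterations have level $j$, and each takes at most $B_j+H+H\min\{S_j,N\}/m$ rounds. Summing the geometric series gives

$$\mathcal O\Big(T\Big[B+H+\frac{H(S+q)}m\Big]+\frac Tq\cdot\frac{HQ^2}m\Big)$$

rounds. We have $T\le3T_0$, $q\le2Q$ and $T/q\le2+T_0/Q$. Moreover, $B+HS/m=\mathcal O(H+\nu/N+\sqrt{H\nu/m})$. These estimates give the stated bound. ∎

## Appendix D. Proof of Theorem V.1

It suffices to prove each term separately. The first two terms are the known centralized ones [21]. The third uses the chain of [22] with the randomization of [23]. We include these arguments because our upper bound requires a comparison with general randomized algorithms. Below, $x_1$ denotes the first coordinate of $x$.

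*First term.* Let $F_n(x,\xi)=\frac\mu2x_1^2-\xi x_1$, with $\mu=16\epsilon/R^2$ and $\xi\sim\mathcal N(\pm\mu R,\bar\sigma^2)$. The sign is unknown and common to all nodes. An output of the wrong sign has error at least $8\epsilon$, so the algorithm identifies the sign with probability at least $7/8$. Pinsker's inequality then gives $2NK\mu^2R^2/\bar\sigma^2\ge9/8$.

*Second term.* Let $F_n(x,\xi)=\frac L2\xi(x_1\mp R)^2$, where $\xi$ is Bernoulli with mean $1/(2NK)$. With probability at least $1/2$, all samples vanish. Averaging over the sign gives $\epsilon\ge LR^2/(8NK)$.

*Third term.* Let the graph be complete in rounds divisible by $\Delta$, and empty otherwise. Put $k=\lfloor\sqrt\kappa/10\rfloor$, $a=R/\sqrt k$, $h=a/(4k)$ and $\phi(t)=\frac12(|t|-h)_+^2$. For uniformly random orthonormal vectors $u_1,\dots,u_k$, define

$$t_1(x)=\langle u_1,x\rangle-a,\qquad t_i(x)=\langle u_i-u_{i-1},x\rangle\quad(2\le i\le k).$$

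Give $\lfloor N/2\rfloor$ nodes the cost $\frac L2\sum_{i\text{ odd}}\phi(t_i(x))$, and give the others the corresponding sum over even $i$. These costs are convex and $L$-smooth, and they all vanish at $a\sum_iu_i\in\mathcal B$.

If $|\langle u_k,x\rangle|\le h/2$, then $\sum_i(|t_i(x)|-h)_+\ge a/2$. By Cauchy–Schwarz, such a point has $f(x)\ge LR^2/(48k^2)>2\epsilon$.

Suppose that $K\le(k-1)\Delta$. Consider a modified run that omits all terms with $i>j$ during the $j$th block of $\Delta$ rounds. In that block, nodes holding terms of the same parity as $j$ depend only on $u_1,\dots,u_j$. The other nodes depend only on $u_1,\dots,u_{j-1}$.

Condition on the vectors on which a query or output $x\in\mathcal B$ depends, and on the algorithm's randomness. Each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-k$. Therefore

$$\Pr\big(|\langle u_i,x\rangle|>h/2\big)\le2\exp\big(-(d-k)/(128k^3)\big).$$

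By a union bound, all these inner products are at most $h/2$ in absolute value with probability at least $1/2$. Every omitted term then has zero gradient, so the true and modified runs agree, and the error exceeds $2\epsilon$. Some choice of the $u_i$ thus gives expected error above $\epsilon$, a contradiction.

*Fourth term.* We use the following theorem of Chakrabarti and Regev [24]. There is an absolute $\delta_0>0$ such that two parties holding independent uniform $X,Y\in\{\pm1\}^l$ must exchange $\Omega(l)$ bits to find the sign of $\langle X,Y\rangle$ with error probability at most $\delta_0$.

Take $l=\lfloor c_0\min\{N,\bar\zeta^2R^2/\epsilon^2\}\rfloor$ for a small constant $c_0$. If $l$ is below an absolute constant, the third term already suffices. Otherwise, the central limit theorem gives constants $0<c_1<c_2$ such that

$$c_1\sqrt l\le|\langle X,Y\rangle|\le c_2\sqrt l\tag{10}$$

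with probability at least $1-\delta_0/2$.

The network has two hubs, whose broadcasts reach everyone. Let $r=\lfloor(N-2)/(3l)\rfloor\ge N/(12l)$. For each label $(i,\alpha,\alpha')\in\{1,\dots,l\}\times\{\pm1\}^2$ with $\alpha=X_i$ or $\alpha'=Y_i$, create $r$ nodes with sign $s_n=\alpha\alpha'$. The first hub hears them if $\alpha=X_i$, and the second hub hears them if $\alpha'=Y_i$.

Exactly three labels occur for each $i$, and their signs sum to $-X_iY_i$. Add nodes heard only by the first hub until there are $N$ in total. These nodes and the hubs have $s_n=0$. All links operate only in rounds divisible by $\lfloor\Delta/2\rfloor$, so Assumption 1 holds.

Use exact gradients of

$$f_n(x)=\frac\mu2\|x\|^2+\gamma s_nx_1,\qquad\mu=\frac{4c_2^2\epsilon}{\delta_0c_1^2R^2},\qquad\gamma=\frac{\mu RN}{c_2r\sqrt l}.$$

For large $C$ we have $\mu\le L$. The heterogeneity is at most $\gamma=\mathcal O(\epsilon\sqrt l/R)$, which is at most $\bar\zeta$ for small $c_0$. The only non-zero coordinate of the minimizer is $x_1^\star=R\langle X,Y\rangle/(c_2\sqrt l)$.

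Under (10), the minimizer lies in $\mathcal B$, and an output of the wrong sign has error at least $2\epsilon/\delta_0$. By Markov's inequality, the first hub finds the sign of $\langle X,Y\rangle$ with overall error probability at most $\delta_0$.

The party holding $X$ can simulate the first hub and all non-hub nodes that it hears. The party holding $Y$ can do the same for the second hub. Shared randomness, indexed by label and copy, keeps their simulations of common nodes consistent. They need to exchange only the hubs' broadcasts, which total at most $2bK/\lfloor\Delta/2\rfloor$ bits. Hence $K=\Omega(\Delta l/b)$. ∎
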